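# From Sparse Tensors to Sparse Components: Subexponential Unit-Rank Approximation of Nonnegative Low-Rank Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse and low-rank regression model can place its $\ell_1$ penalty on the coefficient tensor or on the unit-rank terms of a decomposition. We ask how many terms the second model needs in order to reproduce a rank-$R$ tensor of the first, with no larger penalty and a fixed small relative $\ell_1$ error. We prove that every nonnegative tensor of fixed order $N$ needs only $\exp(\widetilde O(R^{1-1/N}))$ terms, whatever its dimensions, and that the terms can be taken nonnegative with disjoint supports. For disjoint terms the exponent $1-1/N$ is optimal at every order. For matrices it is optimal even if the terms overlap, so the worst-case $\ell_1$-approximate nonnegative rank at rank $R$ is $\exp(\widetilde\Theta(\sqrt R))$. Without nonnegativity the answer is $\exp(\widetilde\Theta(R))$. The upper bounds are existence results.

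## 1 Introduction

Tensor regression predicts a scalar $y$ from an array $\mathcal X$ through $\langle\mathcal X,\mathcal W\rangle$. The coefficient $\mathcal W$ usually has far more entries than there are samples, so it is assumed to be both sparse and of low rank. Given a loss $\mathcal L$, one way to impose this is

$$\min_{\mathcal W}\ \mathcal L(\mathcal W)+\lambda\|\mathcal W\|_1\quad\text{s.t.}\quad \operatorname{rank}(\mathcal W)\le R. \tag{1}$$

Another is to penalize the terms of a decomposition:

$$\min_{\mathcal W_1,\dots,\mathcal W_K}\ \mathcal L\Big(\sum_r\mathcal W_r\Big)+\lambda\sum_r\|\mathcal W_r\|_1\quad\text{s.t.}\quad\operatorname{rank}(\mathcal W_r)\le1. \tag{2}$$

Convex versions of (1) appear in [1, 2]. He et al. [3] fit the terms of (2) one at a time, with an added ridge penalty, and read each term as a separate pathway from features to outcome. Related matrix models are studied in [4, 5]. He et al. motivate their choice by observing that a sparse tensor need not have sparse factors. This leaves open how far apart the two models are. How large must $K$ be for (2) to express everything that (1) can, at the same penalty?

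If exact reproduction is required, $K$ is at least the nonnegative rank whenever $\mathcal W\ge0$. This is unbounded already for matrices of rank three [6], so some error must be allowed. Sampling bounds for approximate positive decompositions become dimension dependent in the 1-norm [7]. Covering an $R$-dimensional space gives $\log K=\widetilde O(R)$, and we know of no better general bound. Square-root bounds are known for matrices with discrete entries. Lovett [8] proved that Boolean matrices of rank $R$ have communication complexity $O(\sqrt R\log R)$, and Sudakov and Tomon [9] removed the logarithm. The closest result is that of Hunter et al. [10], who find one large all-zero submatrix in any nonnegative integer matrix of low rank and small mean. The exponent $1-1/N$ is known for one particular problem, $N$-party set disjointness under product distributions [11, 12].

In this paper we show that nonnegativity alone gives a subexponential bound, at every order and with no assumption on the size or spacing of the entries. For fixed $N$ and a fixed sufficiently small relative $\ell_1$ error, the worst case is as follows.

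| Tensors of rank $R$ | Supports of the terms | $\log K$ |
|---|---|---|
| Nonnegative matrices | disjoint or arbitrary | $\widetilde\Theta(R^{1/2})$ |
| Nonnegative, order $N$ | disjoint | $\widetilde\Theta(R^{1-1/N})$ |
| Signed, order $N$ | disjoint or arbitrary | $\widetilde\Theta(R)$ |

The main contribution is the upper bound, Theorem 1. Its proof splits each mode into pieces on which an $R$-dimensional function space contains very few distinguishable nonnegative functions. The idea of spending relative entropy to control a covariance comes from Barak, Kothari and Steurer [13] and from Eldan [14]. The lower bounds adapt known methods from communication complexity.

## 2 Preliminaries on Tensors

All tensors are real. We write $\mathcal W(x)$ for the entry of $\mathcal W\in\mathbb R^{I_1\times\cdots\times I_N}$ at $x=(x_1,\dots,x_N)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Constants in $O_N(\cdot)$ depend only on $N$, and a tilde hides powers of $\log R$.

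**Definition 1 (Unit-Rank Tensor).** A unit-rank tensor is an outer product $\mathbf u_1\circ\cdots\circ\mathbf u_N$. Its support is a *box*, that is, a product of $N$ index sets. The CP rank of a tensor is the least number of unit-rank tensors that sum to it.

**Definition 2 (Mode Rank).** A mode-$n$ fiber is a vector obtained by fixing every index except $x_n$. The mode-$n$ rank is the dimension of the span of these fibers.

Every mode rank is at most the CP rank. Our upper bounds assume only small mode ranks, while our examples have small CP rank. The table therefore holds for either notion.

All probability measures below are finitely supported. We write $\mu[g]$ for an expectation, $\nu\ll\mu$ for inclusion of supports, $\mathrm{KL}$ for relative entropy, and $\Delta_d$ for the probability simplex in $\mathbb R^d$.

## 3 Tensor Sparsity and Component Sparsity

### 3.1 Problem Formulation

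**Definition 3 ($\epsilon$-Decomposition).** Unit-rank tensors $\mathcal W_1,\dots,\mathcal W_K$ form an $\epsilon$-decomposition of $\mathcal W$ if

$$\Big\|\mathcal W-\sum_r\mathcal W_r\Big\|_1\le\epsilon\|\mathcal W\|_1\qquad\text{and}\qquad\sum_r\|\mathcal W_r\|_1\le\|\mathcal W\|_1 .$$

It is *disjoint* if their supports are pairwise disjoint.

The $\ell_1$ error has an exact meaning in regression. Suppose each predictor has empirical mean zero and mean square one, as in [3]. The triangle inequality gives, for every tensor $\mathcal D$,

$$\Big(\frac1M\sum_{m=1}^M\langle\mathcal X^m,\mathcal D\rangle^2\Big)^{1/2}\le\|\mathcal D\|_1. \tag{3}$$

Equality holds when $M=2$ and $\mathcal X^1=-\mathcal X^2$ is a sign pattern of $\mathcal D$. So the first condition in Definition 3 says precisely that the fitted values agree to within $\epsilon\|\mathcal W\|_1$, in root mean square, on every standardized design.

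Until the end of Section 5 we assume $N\ge2$, $R\ge2$ and $0<\epsilon\le1/2$, and we put $L=\log(R/\epsilon)$ and $d=2R$.

### 3.2 Divide-and-Conquer: Sequential Extraction of Stable Pieces

We first express the tensor through bounded features. This also yields the covering bound.

**Lemma 1.** *Let $\|\mathcal W\|_1=1$, and let the first $N-1$ mode ranks of $\mathcal W$ be at most $R$. There are probability measures $p_1,\dots,p_N$ with supports $X_1,\dots,X_N$, maps $\phi_n:X_n\to\Delta_d$ for $n<N$, and tensors $\mathcal C_z$ with $\|\mathcal C_z\|_\infty\le R^{N-1}$ for $z\in X_N$, such that $\mathcal W$ vanishes off $\prod_nX_n$ and on this set*

$$\mathcal W(x)=f(x)\prod_{n=1}^Np_n(x_n),\qquad f(x)=\big\langle\mathcal C_{x_N},\ \phi_1(x_1)\circ\cdots\circ\phi_{N-1}(x_{N-1})\big\rangle. \tag{4}$$

*Moreover, $\mathcal W$ has a disjoint $\epsilon$-decomposition with $\log K=O_N(RL)$. Its terms are nonnegative if $\mathcal W$ is.*

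The construction has one free parameter $\beta\in[1/R,1]$. The others are

$$\tau=\frac\epsilon8,\quad \gamma=9^{-N}\tau,\quad B=1+\frac{R^{N-1}}\tau,\quad J=\lceil\log_2(d+1)\rceil,\quad A=\frac{384J^2}\beta,$$

$$k_0=\Big\lceil\log_2\frac{101A}\gamma\Big\rceil,\quad a=\frac\gamma{k_0+1},\quad q=\Big\lceil\frac{900A}{a^4}\Big\rceil,\quad \delta=\Big(\frac a{8dB}\Big)^2,\quad H=\beta d\log\frac{2e}\delta .$$

Since $k_0$ and $\log(1/\delta)$ are $O_N(L)$, we have

$$H=O_N(\beta RL),\qquad A=O(L^2/\beta),\qquad q=O_N\big(L^6/(\beta\epsilon^4)\big). \tag{5}$$

Fix a mode $n<N$ and drop its subscript. For a probability measure $\mu$ on $X$, put $\Sigma_\mu=\operatorname{Cov}_\mu(\phi)+\delta\mathbf I$.

**Definition 4 (Stable Measure).** The measure $\mu$ is stable if, for every probability measure $\nu\ll\mu$, at most $6\,\mathrm{KL}(\nu\|\mu)/\beta$ eigenvalues of $\Sigma_\mu^{-1}\Sigma_\nu$ are smaller than $1/2$.

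Thus a reweighting of a stable measure must pay entropy for each direction in which it halves the variance.

**Lemma 2.** *For every probability measure $\mu_0$ on $X$ there is a stable $\mu$ with $\mu\le e^H\mu_0$ pointwise.*

Subtract $e^{-H}\mu$ from $\mu_0$, renormalize the residual, and repeat. After $T=\lceil e^H\log(NR^{N-1}/\tau)\rceil$ rounds we obtain, for each $n<N$,

$$p_n=\sum_{t=1}^T\alpha_t\,\mu_{n,t}+\rho_n. \tag{6}$$

Here $\alpha_t=e^{-H}(1-e^{-H})^{t-1}$, each *piece* $\mu_{n,t}$ is stable, and $\rho_n\ge0$ has mass at most $\tau/(NR^{N-1})$.

## 4 Disjoint Unit-Rank Tensor Factorization

For $j<N$, let $\mathcal F_j$ consist of the functions on $X_1\times\cdots\times X_j$ of the form

$$F=\langle\mathcal C,\phi_1\circ\cdots\circ\phi_j\rangle\qquad\text{with}\qquad\|\mathcal C\|_\infty\le B\quad\text{and}\quad F\ge1 .$$

The features lie in a simplex, which has three consequences. Every such $F$ is at most $B$. Fixing its last variable gives a member of $\mathcal F_{j-1}$. Finally, if $\mathcal W\ge0$, then $1+f(\cdot,x_N)/\tau\in\mathcal F_{N-1}$.

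Algorithm 1 removes one mode at a time. At each step it replaces the current slice by a representative from a short list, supplied by Lemma 5 below.

> **Algorithm 1** Disjoint unit-rank factorization
>
> **Input:** a tensor $\mathcal W\ge0$ with $\|\mathcal W\|_1=1$, written as in (4) and (6).
>
> 1. Independently for each $n<N$ and $x_n\in X_n$, assign $x_n$ to piece $t$ with probability $\alpha_t\mu_{n,t}(x_n)/p_n(x_n)$. With the remaining probability leave it unassigned.
> 2. For each tuple of pieces $(\mu_1,\dots,\mu_{N-1})$, regard $x$ as distributed according to $\mu_1\times\cdots\times\mu_{N-1}\times p_N$, and set $U_{N-1}=1+f(\cdot,x_N)/\tau$. For $j=N-1,\dots,1$:
>    - let $\Gamma_j$ be the map of Lemma 5 for the law of $U_j$, and set $G_j=\Gamma_j(U_j)$;
>    - if $j>1$, set $U_{j-1}=G_j(\cdot,x_j)$.
> 3. At each $x\in\prod_nX_n$ whose first $N-1$ indices are assigned, compute $G_1$ with the maps of their tuple and set $\widehat{\mathcal W}(x)=\tau G_1(x_1)\prod_np_n(x_n)$. Set $\widehat{\mathcal W}=0$ elsewhere.
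>
> **Output:** $\widehat{\mathcal W}/\|\widehat{\mathcal W}\|_1$.

The pieces are defined through global minimizers of a nonconvex function, so we make no claim about running time.

## 5 Approximation Analysis

All proofs are in Appendix A. Lemma 3 is the step that exploits nonnegativity. For a stable $\mu$, let

$$\mathcal V=\{v=\langle\mathbf b,\phi\rangle:\ \|\mathbf b\|_\infty\le B,\ v\ge0,\ \mu[v]=1\}.$$

**Lemma 3.** *Let $\mu$ be stable and $s\ge a/2$. A subset of $\mathcal V$ whose pairwise $L^2(\mu)$ distances are at least $s$ has at most $4e^{A/s^2}$ elements. Also, $\operatorname{Var}_\mu(v)\le100A$ for every $v\in\mathcal V$.*

Up to logarithms in the exponents, there are $e^{\beta R}$ pieces and $e^{1/\beta}$ distinguishable nonnegative functions on each. For matrices, the choice $\beta=R^{-1/2}$ balances the two counts.

To reach higher orders, Lemma 4 shows that these functions are nearly determined by their values at $q$ random points. Lemma 5 then shows that each further mode multiplies the description length by only $q$.

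**Lemma 4.** *Let $\mu$ be stable, and let $\widehat\mu$ be the empirical measure of $q$ independent draws from it. Let $\mathcal U=\{u=\langle\mathbf b,\phi\rangle:\|\mathbf b\|_\infty\le B,\ u\ge1\}$. There are random variables $\xi(u)\ge0$ with $\mathbb E\,\xi(u)\le6\gamma\,\mu[u]$ such that, for every sample and all $u,u'\in\mathcal U$,*

$$\mu\big[|u-u'|\big]\le3\,\widehat\mu\big[|u-u'|\big]+\xi(u)+\xi(u').$$

**Lemma 5.** *Let $\mu_1,\dots,\mu_j$ be stable, let $\|\cdot\|$ be the $L^1$ norm of their product, and put $b=A/\gamma^2+\log(4+8\gamma^{-1}\log B)$. For every finitely supported probability measure $\pi$ on $\mathcal F_j$ there is a map $\Gamma:\operatorname{supp}\pi\to\mathcal F_j$ with at most $\exp(q^{j-1}b)$ values such that*

$$\mathbb E_{F\sim\pi}\|F-\Gamma(F)\|\le9^j\gamma\ \mathbb E_{F\sim\pi}\|F\| .$$

Together these lemmas give the main result.

**Theorem 1.** *Let $N\ge2$, $R\ge2$ and $0<\epsilon\le1/2$. Let $\mathcal W$ be a nonnegative tensor of order $N$, of any dimensions, whose first $N-1$ mode ranks are at most $R$. Then $\mathcal W$ has a disjoint $\epsilon$-decomposition into $K$ nonnegative terms, where*

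$$\log K\le C_N\,R^{1-1/N}\,\epsilon^{-(4-6/N)}\,\big(\log(R/\epsilon)\big)^{7-11/N} \tag{7}$$

*and $C_N$ depends only on $N$. For matrices this reads $\log K\le C_2\sqrt R\,\epsilon^{-1}\log^{3/2}(R/\epsilon)$.*

Two consequences are immediate.

- By (3), model (2) with $K$ terms on disjoint boxes matches any nonnegative tensor feasible for (1). Its penalty is no larger, and its root mean square error is larger by at most $\epsilon\|\mathcal W\|_1$, simultaneously on all standardized designs.
- If the probability table of $N$ discrete variables has mode ranks at most $R$, then their joint law is within total variation $\epsilon$ of a mixture of $K$ product distributions.

## 6 Lower Bounds

**Disjoint terms.** The first example counts intersections, and its analysis follows the pattern of the disjointness bounds in [11, 12].

**Theorem 2.** *For each $N\ge2$ there are $\epsilon_N,c_N>0$ with the following property. For all sufficiently large $R$, there is a nonnegative tensor of order $N$ and CP rank at most $R$ such that every disjoint $\epsilon_N$-decomposition of it has $\log K\ge c_NR^{1-1/N}$.*

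**Arbitrary terms.** The second bound allows the terms to overlap, to have either sign, and to exceed the penalty by a constant factor. It is in the spirit of the Gap-Hamming lower bound [15], and it uses Beckner's inequality [16].

**Theorem 3.** *Let $\kappa\ge1$ and $\epsilon=\frac12e^{-8\kappa^2}$. Let $\mathbf W$ be either of the matrices $\langle x,y\rangle$ and $\langle x,y\rangle^2$, indexed by $x,y\in\{\pm1\}^m$. If unit-rank matrices $\mathbf W_1,\dots,\mathbf W_K$ satisfy*

$$\Big\|\mathbf W-\sum_r\mathbf W_r\Big\|_1\le\epsilon\|\mathbf W\|_1\qquad\text{and}\qquad\sum_r\|\mathbf W_r\|_1\le\kappa\|\mathbf W\|_1,$$

*then $K\ge\frac{\epsilon^2}6\exp\big(m/(32\kappa^2)\big)$.*

The second matrix is nonnegative and has rank at most $m^2$. So the exponent $1/2$ in Theorem 1 is optimal for matrices even without disjointness. The first matrix has rank $m$, and adding modes of size one turns it into a tensor of any order. So the covering bound of Lemma 1 is optimal for signed tensors, up to a logarithm. This completes the table in Section 1.

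**What remains open.** For nonnegative tensors of order $N\ge3$ with overlapping terms, we have shown only that the exponent lies between $1/2$ and $1-1/N$. We do not claim that the powers of $\epsilon$ and of the logarithm in (7) are optimal.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

For $n<N$, let $E_n$ be the span of the mode-$n$ fibers, of dimension $R_n\le R$, with the $\ell_1$ norm. By Auerbach's lemma, $E_n$ has a basis of unit vectors $e_{n,i}$ whose coordinate functionals have norm one. By Hahn–Banach, these functionals are given by vectors of $\ell_\infty$ norm one.

Let $p_N(z)$ be the $\ell_1$ norm of the slice $\mathcal W(\cdot,z)$. This slice lies in $E_1\otimes\cdots\otimes E_{N-1}$, and its coefficients in the product basis are at most $p_N(z)$ in absolute value.

Put $p_n=R_n^{-1}\sum_i|e_{n,i}|$. As the coordinates of $\phi_n$, take the positive and negative parts of the functions $e_{n,i}/(R_np_n)$, padded with zeros. Then $\phi_n$ takes values in $\Delta_d$. Each $e_{n,i}$ equals $R_np_n$ times the difference of its two coordinates of $\phi_n$. Substituting gives (4).

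For the last claim, partition $\Delta_d$ by a grid of side $\epsilon/(2NdR^{N-1})$. It has $\exp(O_N(RL))$ cells. For each $n<N$, group the indices $x_n$ by the cell containing $\phi_n(x_n)$, and choose one representative index per group.

Replacing the first $N-1$ arguments of $f$ by their representatives changes $f$ by at most $\epsilon/2$. On each product of groups, the new function depends only on $x_N$. Multiplying it by $\prod_np_n$ gives a sum of disjoint unit-rank terms within $\epsilon/2$ of $\mathcal W$. The terms are nonnegative if $f$ is. Rescaling the sum to norm one adds at most $\epsilon/2$ to the error. ∎

### A.2 Proof of Lemma 2

Let $\mu$ minimize

$$\mathrm{KL}(\mu\|\mu_0)+\beta\log\det\Sigma_\mu$$

over probability measures $\mu\ll\mu_0$. The second term is smooth on the closed simplex, and $t\log t$ has slope $-\infty$ at zero. Hence $\mu$ has the same support as $\mu_0$. On that support, the first-order condition is

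$$\log\frac{\mu}{\mu_0}=c-\beta\ell,\qquad\text{where}\quad \ell=(\phi-\mu[\phi])^{\mathsf T}\Sigma_\mu^{-1}(\phi-\mu[\phi])\ge0, \tag{8}$$

for a constant $c$. Averaging under $\mu$ gives $c=\mathrm{KL}(\mu\|\mu_0)+\beta\mu[\ell]$.

Every $\Sigma_\nu$ lies between $\delta\mathbf I$ and $2\mathbf I$. Comparing $\mu$ with $\mu_0$ therefore gives $\mathrm{KL}(\mu\|\mu_0)\le\beta d\log(2/\delta)$. Also $\mu[\ell]\le d$. Thus $c\le H$, and (8) gives $\mu\le e^H\mu_0$.

Now let $\nu\ll\mu$. By (8),

$$\mathrm{KL}(\nu\|\mu_0)-\mathrm{KL}(\mu\|\mu_0)=\mathrm{KL}(\nu\|\mu)-\beta(\nu[\ell]-\mu[\ell]).$$

We have $\nu[\ell]\ge\operatorname{tr}(\Sigma_\mu^{-1}\operatorname{Cov}_\nu\phi)$, with equality when $\nu=\mu$. Hence $\nu[\ell]-\mu[\ell]\ge\operatorname{tr}(\Sigma_\mu^{-1}\Sigma_\nu)-d$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\Sigma_\mu^{-1}\Sigma_\nu$, the minimality of $\mu$ yields

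$$\mathrm{KL}(\nu\|\mu)\ge\beta\sum_i(\lambda_i-1-\log\lambda_i).$$

Each summand is nonnegative, and it exceeds $1/6$ when $\lambda_i<1/2$. So $\mu$ is stable. ∎

### A.3 Proof of Lemma 3

Let $Y\subset\mathcal V$ be finite and $s$-separated, and let $\pi$ be uniform on $Y$. Fix a coefficient vector $\mathbf b_v$ with $\|\mathbf b_v\|_\infty\le B$ for each $v\in Y$. For probability measures $\nu\ll\mu$ and $\rho$ on $Y$, put

$$P(\nu,\rho)=\mathbb E_{x\sim\nu,\ v\sim\rho}\ v(x).$$

Then $P\ge0$, and $P(\mu,\rho)=1$ for every $\rho$. Set $\eta_k=12/(\beta2^k)$ and $\theta=\beta s^2/(192J)$. Choose $\nu_0,\dots,\nu_{J-1}$ and $\rho$ to minimize

$$\sum_{k=0}^{J-1}\Big(P(\nu_k,\rho)+\eta_k\mathrm{KL}(\nu_k\|\mu)\Big)+\theta\,\mathrm{KL}(\rho\|\pi). \tag{9}$$

*Entropy of the minimizer.* Every term of (9) is nonnegative. Comparing with $(\mu,\dots,\mu,\pi)$ gives the first bound below. Replacing only $\nu_k$ by $\mu$ gives the second:

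$$\mathrm{KL}(\rho\|\pi)\le J/\theta,\qquad \mathrm{KL}(\nu_k\|\mu)\le1/\eta_k. \tag{10}$$

By stability, fewer than $2^k$ eigenvalues of $\Sigma_\mu^{-1}\Sigma_{\nu_k}$ are below $1/2$. Hence

$$\Sigma_\mu\preceq2\Sigma_{\nu_k}+\mathbf Q_k\quad\text{for some }\mathbf Q_k\succeq0\text{ with }\operatorname{rank}\mathbf Q_k<2^k. \tag{11}$$

*Second-order condition.* Fix $k$. Replace $\nu_k$ by $(1+tg)\nu_k$ and $\rho$ by $(1+th)\rho$, where $\nu_k[g]=\rho[h]=0$. This is feasible for small $t$ of either sign, so the coefficient of $t^2$ in (9) is nonnegative:

$$\big\langle\nu_k[g\phi],\ \rho[h\mathbf b]\big\rangle+\frac{\eta_k}2\nu_k[g^2]+\frac\theta2\rho[h^2]\ge0 .$$

By rescaling $g$ and changing its sign, we see that the inner product is at most $\sqrt{\eta_k\theta}$ in absolute value whenever $\nu_k[g^2]\le1$ and $\rho[h^2]\le1$.

As $g$ ranges over these centered functions, $\nu_k[g\phi]$ ranges over the image of the Euclidean unit ball under $(\operatorname{Cov}_{\nu_k}\phi)^{1/2}$. The same holds for $h$, with the matrix $\mathbf S=\operatorname{Cov}_\rho(\mathbf b)$. Since $\mathbf S\preceq dB^2\mathbf I$, we obtain

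$$\mathbf S^{1/2}\Sigma_{\nu_k}\mathbf S^{1/2}\preceq(\eta_k\theta+\delta dB^2)\,\mathbf I. \tag{12}$$

*Concentration of $\rho$.* By (11), (12) and Weyl's inequality, the $2^k$-th largest eigenvalue of $\mathbf S^{1/2}\Sigma_\mu\mathbf S^{1/2}$ is at most $2\eta_k\theta+2\delta dB^2$. The index ranges $[2^k,2^{k+1})$ for $k<J$ cover $1,\dots,d$. Summing over them gives

$$\operatorname{tr}(\mathbf S\Sigma_\mu)\le\frac{24J\theta}\beta+2\delta d^2B^2=\frac{s^2}8+\frac{a^2}{32}\le\frac{s^2}4 .$$

Draw $v,v'$ independently from $\rho$. Both have $\mu$-mean one, so

$$\mathbb E\|v-v'\|_{L^2(\mu)}^2=2\operatorname{tr}(\mathbf S\operatorname{Cov}_\mu\phi)\le s^2/2 .$$

Separation forces $\mathbb P(v=v')\ge1/2$. Hence $\rho$ has an atom of mass at least $1/2$, and its Shannon entropy is at most $\log2+\frac12\log|Y|$. With (10), this gives

$$\tfrac12\log|Y|-\log2\le J/\theta=A/(2s^2),$$

which is the first claim.

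The set $\mathcal V$ is convex and contains the constant function $1$. If $\|v-1\|_{L^2(\mu)}\ge10\sqrt A$, then the segment from $1$ to $v$ contains $11$ points that are $\sqrt A$-separated. Since $11>4e$, this contradicts the first claim. ∎

### A.4 Proof of Lemma 4

We first treat functions $v\in\mathcal V$. They may have tall peaks, so we cut them into layers:

$$g_0(t)=\min(t,1),\qquad g_k(t)=\min(t,2^k)-\min(t,2^{k-1})\quad(1\le k\le k_0).$$

For $t,t'\ge0$ we have $0\le g_k(t)\le\min(t,2^k)$ and $\sum_k|g_k(t)-g_k(t')|\le|t-t'|$. By Lemma 3, the part of $v$ above the top layer has small mass:

$$\mu\Big[v-\sum_kg_k(v)\Big]\le2^{-k_0}\mu[v^2]\le101A\,2^{-k_0}\le\gamma. \tag{13}$$

Write $h_k(v,v')=|g_k(v)-g_k(v')|$. By Markov's inequality, this function is supported on a set of measure at most $2^{2-k}$. By Cauchy–Schwarz,

$$\mu[h_k(v,v')]\le2^{1-k/2}\|v-v'\|_{L^2(\mu)} .$$

Let $\mathcal N_k\subset\mathcal V$ be a maximal $a2^{k/2-1}$-separated set. Lemma 3 gives $|\mathcal N_k|\le4\exp(4A2^{-k}/a^2)$. For each $v$, fix $v_k\in\mathcal N_k$ with $\mu[h_k(v,v_k)]\le a$.

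For any nonnegative $h$, the inequality $e^{-t}\le1-t+t^2/2$ and Chernoff's method give

$$\mathbb P\big(\widehat\mu[h]<\mu[h]-a\big)\le\exp\big(-qa^2/(2\mu[h^2])\big).$$

For $h=h_k(w,w')$ we have $\mu[h^2]\le2^{k+1}$. So the probability of such a deviation for some pair $w,w'\in\mathcal N_k$ is at most

$$16\exp\Big(2^{-k}\Big(\frac{8A}{a^2}-\frac{qa^2}4\Big)\Big)\le16\exp\Big(-\frac{217A\,2^{-k}}{a^2}\Big)\le16e^{-1/a}\le a .$$

Here we used $2^k\le202A/a$ and $a<1/100$. Let $\mathcal B$ be the event that a deviation occurs in some layer. Then $\mathbb P(\mathcal B)\le(k_0+1)a=\gamma$.

Outside $\mathcal B$, the triangle inequality gives, for all $v,v'$ and $k$,

$$\mu[h_k(v,v')]\le\widehat\mu[h_k(v,v')]+3a+\widehat\mu[h_k(v,v_k)]+\widehat\mu[h_k(v',v'_k)] .$$

Summing over $k$ and using (13), we get

$$\mu\big[|v-v'|\big]\le\widehat\mu\big[|v-v'|\big]+\zeta(v)+\zeta(v'), \tag{14}$$

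where $\zeta(v)=\frac52\gamma+\sum_k\widehat\mu[h_k(v,v_k)]+\mathbf 1_{\mathcal B}$. Inequality (14) also holds on $\mathcal B$, because its left side is at most $2$. Moreover, $\mathbb E\,\zeta(v)\le\frac92\gamma$.

Now let $u,u'\in\mathcal U$ have means $m\le m'$. Then $v=u/m$ and $v'=u'/m'$ lie in $\mathcal V$. Put $\sigma(u)=|\widehat\mu[u]-\mu[u]|$. The triangle inequality gives

$$\begin{aligned}
\mu\big[|u-u'|\big]&\le m\,\mu\big[|v-v'|\big]+(m'-m),\\
m\,\widehat\mu\big[|v-v'|\big]&\le\widehat\mu\big[|u-u'|\big]+(m'-m)+\sigma(u'),\\
m'-m&\le\widehat\mu\big[|u-u'|\big]+\sigma(u)+\sigma(u').
\end{aligned}$$

Together with (14), these prove the stated inequality with $\xi(u)=m\zeta(v)+3\sigma(u)$. By Lemma 3, $\mathbb E\,\sigma(u)\le m\sqrt{100A/q}\le m\gamma/3$. Hence $\mathbb E\,\xi(u)\le6\gamma m$. ∎

### A.5 Proof of Lemma 5

We use induction on $j$.

For $j=1$, write $F=mv$ with $m\in[1,B]$ and $v\in\mathcal V$. Label $F$ by the integer $\lfloor\log m/\log(1+\gamma)\rfloor$ and by a point nearest to $v$ in a fixed maximal $\gamma$-separated subset of $\mathcal V$. By Lemma 3 there are at most $e^b$ labels. Functions with the same label satisfy $\|F-F'\|\le3\gamma\|F\|$. Let $\Gamma$ choose one function for each label.

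For $j>1$, let $\pi'$ be the law of $F(\cdot,t)$ for independent $F\sim\pi$ and $t\sim\mu_j$. Let $\Gamma'$ be the map that the induction hypothesis gives for $\pi'$. Draw $t_1,\dots,t_q$ independently from $\mu_j$, and label $F$ by

$$\big(\Gamma'(F(\cdot,t_1)),\ \dots,\ \Gamma'(F(\cdot,t_q))\big).$$

There are at most $\exp(q^{j-1}b)$ labels. With $\xi$ from Lemma 4, define

$$e(F)=\frac3q\sum_{i=1}^q\big\|F(\cdot,t_i)-\Gamma'(F(\cdot,t_i))\big\|+\mathbb E_{x'\sim\mu_1\times\cdots\times\mu_{j-1}}\ \xi\big(F(x',\cdot)\big).$$

Suppose $F$ and $F'$ have the same label. Apply Lemma 4 to the fibers $F(x',\cdot)$ and $F'(x',\cdot)$, which lie in $\mathcal U$, and average over $x'$. This gives

$$\|F-F'\|\le e(F)+e(F').$$

The mean of $\mathbb E_\pi e(F)$ over the samples is at most $(3\cdot9^{j-1}+6)\gamma\,\mathbb E_\pi\|F\|$. Fix samples for which this bound holds. Let $\Gamma$ send each label class in $\operatorname{supp}\pi$ to one of its members with the least value of $e$. Then $\|F-\Gamma(F)\|\le2e(F)$. The claim follows because $6\cdot9^{j-1}+12\le9^j$. ∎

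### A.6 Proof of Theorem 1

We may assume $\|\mathcal W\|_1=1$. Define $\beta$ by

$$\beta^N=L^{6N-11}\epsilon^{6-4N}/R .$$

Then $\beta\ge1/R$, and the right side of (7) is $C_N\beta RL$. If $\beta>1$, the theorem follows from Lemma 1. Otherwise we run Algorithm 1.

*Structure of the output.* Fix a tuple of pieces and a sequence of values $G_{N-1},\dots,G_1$. The points $x$ that produce them are described by three kinds of condition:

- each $x_n$ with $n<N$ is assigned to the given piece;
- $\Gamma_{N-1}(1+f(\cdot,x_N)/\tau)=G_{N-1}$;
- $\Gamma_{j-1}(G_j(\cdot,x_j))=G_{j-1}$ for $2\le j<N$.

Each condition involves a single coordinate, so these points form a box. On this box $\widehat{\mathcal W}$ is a nonnegative unit-rank tensor. Different choices give disjoint boxes. By Lemma 5 and (5),

$$\log K\le(N-1)\log T+b\sum_{j=1}^{N-1}q^{j-1}=O_N\big(\beta RL+\beta^{1-N}L^{6N-10}\epsilon^{6-4N}\big)=O_N(\beta RL).$$

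*Error on one tuple.* Take expectations under $\mu_1\times\cdots\times\mu_{N-1}\times p_N$, and evaluate each function at the appropriate coordinates of $x$. The function $U_j$ is determined by $x_{j+1},\dots,x_N$, so it is independent of its arguments $x_1,\dots,x_j$. Lemma 5 therefore gives

$$\mathbb E|U_j-G_j|\le9^j\gamma\,\mathbb EU_j .$$

The values of $G_j$ and $U_{j-1}$ at $x$ coincide, so $\mathbb EU_{j-1}\le(1+9^j\gamma)\mathbb EU_j$. Since $\sum_{j<N}9^j\gamma\le\tau/8$, telescoping gives

$$\mathbb E|U_{N-1}-G_1|\le\Big(\prod_{j=1}^{N-1}(1+9^j\gamma)-1\Big)\mathbb EU_{N-1}\le\tau\,\mathbb EU_{N-1}.$$

As $\tau U_{N-1}=\tau+f$, we conclude that

$$\mathbb E|f-\tau G_1|\le\tau+\tau(\tau+\mathbb Ef). \tag{15}$$

*Total error.* Average $\|\mathcal W-\widehat{\mathcal W}\|_1$ over the random assignment in Step 1. The tuple with indices $(t_1,\dots,t_{N-1})$ contributes $\prod_n\alpha_{t_n}$ times the left side of (15). The function $f$ is nonnegative and has mean one under $\prod_np_n$. So by (6), these contributions sum to at most $\tau+\tau(\tau+1)\le3\tau$.

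Entries with an unassigned index contribute at most $\tau$, because $f\le R^{N-1}$ and each $\rho_n$ has mass at most $\tau/(NR^{N-1})$.

Some assignment therefore has error at most $4\tau=\epsilon/2$. Rescaling to norm one adds at most $\epsilon/2$. Because the supports are disjoint, the norms of the terms then sum to one. ∎

### A.7 Proof of Theorem 2

Let $m=\lfloor R^{1/N}\rfloor$ and $h=m^{N-1}$, and assume $h\ge4$. Index each mode by the strings in $\{1,\dots,m\}^h$, and put

$$\mathcal W(x)=\#\{j\le h:\ x_{1,j}=\dots=x_{N,j}\}.$$

This is a sum of $hm\le R$ unit-rank tensors. For uniform $x$, the value $\mathcal W(x)$ is $\mathrm{Bin}(h,1/h)$. Thus $\mathbb E\mathcal W=1$ and $\mathbb P(\mathcal W=1)\ge1/e$.

*Large boxes contain entries of size at least two.* Define

$$c_2=\tfrac12\inf_{h\ge4}\mathbb P\big(\mathrm{Bin}(\lceil h/2\rceil,\,2^{-N-1}/h)\ge2\big)>0,\qquad c_1=\frac{c_2}{16N^3}.$$

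Call a box *large* if each of its sides has density at least $e^{-c_1h}$. We claim that $\mathbb P(\mathcal W\ge2)\ge c_2$ when $x$ is uniform on a large box.

Reveal the positions $j=1,\dots,h$ in order. Call $j$ *good* if, for every $n$, the law of $x_{n,j}$ given the earlier positions is within total variation $1/(4N)$ of uniform. By the chain rule, the expected relative entropies of these laws sum to at most $Nc_1h$. By Pinsker's inequality, a bad position contributes at least $1/(8N^2)$. Hence more than $h/2$ positions are bad with probability at most $16N^3c_1=c_2$.

At a good position, each of the $N$ laws gives probability below $1/(2m)$ to at most $m/(2N)$ symbols. The $N$ symbols are conditionally independent, so they agree with conditional probability at least

$$\frac m2(2m)^{-N}=\frac{2^{-N-1}}h .$$

Goodness is determined by the earlier positions. We can therefore couple the successive good positions with independent trials of this success probability, so that each success forces an agreement. This gives $\mathbb P(\mathcal W\ge2)\ge2c_2-c_2$, as claimed.

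*Counting terms.* Let $\widehat{\mathcal W}$ be the sum of a disjoint $\epsilon$-decomposition, with $\epsilon=c_2/20$. Taking absolute values does not increase the error, so we may assume that all factors are nonnegative.

Split the support of each factor into level sets on which its value lies in $[1.2^{k/N},1.2^{(k+1)/N})$, for $k\in\mathbb Z$. Within each term, call a product of level sets a *cell*. The cells are disjoint boxes, and $\widehat{\mathcal W}$ varies by a factor less than $1.2$ on each.

Call a cell *relevant* if $\widehat{\mathcal W}$ takes a value in $[3/4,5/4]$ on it. Then $\widehat{\mathcal W}\in[0.6,1.5]$ on the whole cell. By Markov's inequality, the relevant cells have total probability at least $1/e-4\epsilon$.

Fix a term, a mode $n$, and all coordinates except $x_n$. The condition that the term lies in $[0.6,1.5]$ confines $x_n$ to at most $N\log2.5/\log1.2+2\le7N$ level sets. Hence the relevant cells that are not large have total probability at most $7N^2Ke^{-c_1h}$.

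On a large relevant cell, $|\mathcal W-\widehat{\mathcal W}|\ge1/2$ with conditional probability at least $c_2$. Therefore

$$\epsilon\ge\frac{c_2}2\Big(\frac1e-4\epsilon-7N^2Ke^{-c_1h}\Big).$$

Since $c_2\le1/2$, this gives $K\ge e^{c_1h}/(70N^2)$. Finally, $h\ge2^{1-N}R^{1-1/N}$. ∎

### A.8 Proof of Theorem 3

We may assume $m\ge16\kappa^2$, since otherwise the bound is less than one. Expectations are over uniform $x,y$. Put

$$\omega=4\kappa,\qquad\theta=\omega/\sqrt m,\qquad p=1+\theta^2,\qquad Z(x,y)=\prod_{j=1}^m(1+\mathrm i\,\theta x_jy_j).$$

Beckner's inequality [16] states that, for $1<p\le2$, the operator with kernel $\prod_j(1+\mathrm i\sqrt{p-1}\,x_jy_j)$ has norm one from $L^p$ to $L^{p/(p-1)}$ of the uniform cube. Hence

$$\big|\mathbb E[u(x)v(y)Z]\big|\le\|u\|_{L^p}\|v\|_{L^p}. \tag{16}$$

Also $|Z|\le e^{\omega^2/2}=1/(2\epsilon)$.

Expanding the product gives

$$\mathbb E[\langle x,y\rangle Z]=\mathrm i\,\theta m,\qquad\mathbb E[\langle x,y\rangle^2Z]=m-\theta^2m(m-1).$$

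Normalize $\mathbf W$ so that $\mathbb E|\mathbf W|=1$. Since $\mathbb E|\langle x,y\rangle|\le\sqrt m$ and $\omega^2/2-1\ge\omega$, both matrices then satisfy $|\mathbb E[\mathbf WZ]|\ge\omega$. Both also satisfy $\mathbb E\mathbf W^2\le3$, by the bound $\mathbb E\langle x,y\rangle^4\le3m^2$ and Hölder's inequality.

Write $\mathbf W_r=c_ru_r(x)v_r(y)$ with $\mathbb E|u_r|=\mathbb E|v_r|=1$, $c_r\ge0$ and $\sum_rc_r\le\kappa$. Put $\eta=\epsilon^2/6$. Discard every row on which some $|u_r|$ exceeds $K/\eta$, and likewise every such column.

By Markov's inequality, the discarded entries have probability at most $2\eta$. By Cauchy–Schwarz, they contribute at most $\sqrt{6\eta}=\epsilon$ to $\mathbb E|\mathbf W|$. Restricted to the remaining rows and columns, each factor has $L^p$ norm at most $(K/\eta)^{\theta^2}$.

Applying (16) to each restricted term gives

$$4\kappa\le\big|\mathbb E[\mathbf WZ]\big|\le\kappa\,(K/\eta)^{2\theta^2}+\frac{\epsilon+\epsilon}{2\epsilon}.$$

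Thus $(K/\eta)^{2\theta^2}\ge3$, and so $\log(K/\eta)\ge1/(2\theta^2)=m/(32\kappa^2)$. ∎
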